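\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref,color}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\textbf{Exact Worst-Case Convergence of Hamiltonian Monte Carlo in Every Convex Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which density $\propto e^{-f}$, with $f:\R^d\to\R$ $\mu$-strongly convex and $L$-smooth, is the slowest target for ideal \emph{Hamiltonian Monte Carlo} (HMC). For every step-size $T\le \max\{\pi/(2\sqrt L),\,j_0/\sqrt{L+9\mu}\}$, where $j_0=2.4048\ldots$ is the first zero of the Bessel function $J_0$, we show that it is the one-dimensional Gaussian $N(0,1/\mu)$. The comparison loses no constant, and holds after any number of steps, for every initial density and in every convex divergence. It gives the exact worst-case relaxation time, entropy contraction, hypercontractivity and conductance. The proof rests on a general theorem: if a Markov kernel and its reversal both contract distances almost surely, then Borell's Gaussian noise stability inequality holds for that kernel. We also characterize the step-sizes at which HMC contracts at the rate $\cos(\sqrt\mu T)$, showing that $j_0$ is the optimal constant for contraction. For separable $f$, we prove that a Gaussian is the slowest target at every step-size.
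\end{abstract}

\section{Introduction}

\emph{Hamiltonian Monte Carlo} (HMC) is a standard method for drawing samples from a distribution $\nu\propto e^{-f}$ on $\R^d$. It gives a particle a random velocity and lets it move for a time $T$, the step-size, according to
\begin{equation}\label{eq:ode}
x''(t)=-\grad f(x(t)).
\end{equation}
The motion conserves the energy $f(x)+\frac12\norm{x'}^2$ and phase-space volume, and is symmetric under time reversal. The resulting Markov chain is therefore reversible with respect to $\nu$. We work with the \emph{ideal} chain, in which \eqref{eq:ode} is solved exactly.

\bigskip
\noindent\textbf{Ideal Hamiltonian Monte Carlo}

\medskip
Input: a potential $f$, a step-size $T$, a number of steps $n$, and an initial point $X_0$.
\begin{enumerate}
\item For $k=1,\dots,n$: draw $v\sim N(0,I)$, solve \eqref{eq:ode} with $x(0)=X_{k-1}$ and $x'(0)=v$, and put $X_k=x(T)$.
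\item Return $X_n$.
\end{enumerate}

Chen and Vempala \cite{CV19} showed that, over $\mu$-strongly convex and $L$-smooth potentials, the worst-case relaxation time at $T=1/(2\sqrt L)$ has order $L/\mu$. Their lower bound is a Gaussian. So a Gaussian is nearly the worst target, as far as the relaxation time can tell. Is it \emph{exactly} the worst target, and does it remain the worst however convergence is measured?

A spectral gap does not settle this. It says little about how fast the chain leaves a set of exponentially small measure, which is where a high-dimensional chain usually starts. A non-Gaussian target also has a freedom that Gaussians lack: its Hessian can rotate along a trajectory, and we will see that this can push nearby trajectories apart. Nevertheless, the answer to both questions is yes, on a range of step-sizes three to almost five times as long as that of \cite{CV19}.

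\subsection{Preliminaries}
A differentiable $f$ is $\mu$-strongly convex if $f-\frac\mu2\norm{\cdot}^2$ is convex, and $L$-smooth if $\grad f$ is $L$-Lipschitz. We assume $0<\mu<L$ unless stated otherwise, and write $\kappa=L/\mu$. No further derivatives of $f$ are assumed.

Let $P$ be the transition operator of ideal HMC. Its relaxation time is $1/(1-\lambda)$, where $\lambda$ is the norm of $P$ on the mean-zero functions in $L_2(\nu)$. A \emph{density} is a function $g\ge0$ with $\int g\dif\nu=1$. By reversibility, if $X_0$ has density $g$ then $X_n$ has density $P^ng$. A \emph{convex divergence} is a functional $\int\psi(g)\dif\nu$ with $\psi:[0,\infty)\to\R$ continuous and convex. Examples are total variation, squared Hellinger distance, $\chi^2$, and $\KL(g)=\int g\log g\dif\nu$. The R\'enyi divergence of order $q>1$ is $\mathrm R_q(g)=\frac1{q-1}\log\int g^q\dif\nu$.

Let $\gamma$ be the standard Gaussian measure on $\R$ and $\Phi$ its distribution function. The \emph{rearrangement} of $g\ge 0$ is the nonincreasing function $g^*$ on $\R$ whose law under $\gamma$ is the law of $g$ under $\nu$. In particular, $g$ and $g^*$ have the same value in every convex divergence. For $|\rho|\le1$ define
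\[
Q_\rho h(s)=\int h\big(\rho s+\sqrt{1-\rho^2}\,z\big)\,\gamma(\mathrm dz),\qquad\text{so that}\qquad Q_\rho^n=Q_{\rho^n}.
\]
In the variable $s=\omega x$, ideal HMC for the target $N(0,1/\omega^2)$ is exactly $Q_{\cos(\omega T)}$. For standard Gaussians $Z_1,Z_2$ with correlation $\rho$, and $\alpha,\beta\in[0,1]$, let
\[
\Gamma_\rho(\alpha,\beta)=\Pr\big[Z_1\le\Phi^{-1}(\alpha),\ Z_2\le\Phi^{-1}(\beta)\big].
\]

Finally, a Markov kernel $K$ between metric spaces is \emph{$r$-contractive} if for all $x,x'$ there is a coupling $(Y,Y')$ of $K(x,\cdot)$ and $K(x',\cdot)$ with $\dist(Y,Y')\le r\dist(x,x')$ almost surely. We allow any $r\ge0$.

\subsection{Related work}
The relaxation time of ideal HMC was bounded by $O(\kappa^2)$ in \cite{MS17} and by $O(\kappa^{1.5})$ in \cite{LSV18}. The right order was found in \cite{CV19}, by combining a contraction estimate with Ollivier's coarse Ricci curvature \cite{O09}.

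\begin{thm}[\cite{CV19}]\label{thm:CV}
Let $f$ be $\mu$-strongly convex and $L$-smooth, and let $T\le1/(2\sqrt L)$. Then $P$ is $\sqrt{1-\mu T^2/4}$-contractive and has relaxation time at most $8/(\mu T^2)$. For some Gaussian target in this class the relaxation time is at least $2/(\mu T^2)$.
\end{thm}

Stronger notions of convergence have been studied since. Monmarch\'e \cite{M22} proved geometric decay of the sum of $\KL$ and a multiple of Fisher information, for twice differentiable $f$ and $T\le1/(4\sqrt L)$, with a log-Sobolev inequality in place of convexity. Bou-Rabee, Mitra and Wibisono \cite{BMW26} obtained $\KL$ and R\'enyi bounds for unadjusted HMC under additional regularity of $f$. These bounds do not identify the worst case. A better dependence on $\kappa$ is possible if one changes the algorithm to use long, varying or random step-sizes \cite{WW23,LW22,MSWW26}. Our subject is the chain with a fixed step-size.

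Borell \cite{B85} proved that half-spaces maximize Gaussian noise stability. We use the functional form of his inequality introduced by Mossel and Neeman \cite{MN15}. A variational proof of Borell's theorem, based on translating optimal sets, is in \cite{H21}. For diffusions with positive curvature, the isoperimetric comparison with the Gaussian is due to Bakry and Ledoux \cite{BL96}. In discrete time, the closest result we know is the following one of Caputo, M\"unch and Salez.

\begin{thm}[{\cite[Theorem 1]{CMS24}}]\label{thm:CMS}
Suppose that an irreducible Markov chain on a finite metric space contracts the $1$-Wasserstein distance by a factor $r$, and that its time reversal is $1$-contractive. Then each step contracts $\KL$ by the factor $r$.
\end{thm}

They compare the Lipschitz constants of the two sides of the equation satisfied by an optimizer. We borrow this idea, and apply it to an alternating maximization of the Mossel--Neeman functional.

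\subsection{Results}
Our main result says that the one-dimensional Gaussian chain, started equally far from equilibrium, is never ahead of HMC on any other target. Let $j_0=2.4048\ldots$ be the first positive zero of the Bessel function $J_0$.

\begin{thm}\label{thm:main}
Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, let
\begin{equation}\label{eq:range}
0<T\le\max\left\{\frac{\pi}{2\sqrt L},\ \frac{j_0}{\sqrt{L+9\mu}}\right\},
\end{equation}
and put $\rho=\cos(\sqrt\mu T)$. Then for every $n\ge1$, every density $g$ and every continuous convex $\psi$,
\begin{equation}\label{eq:main}
\int\psi(P^ng)\dif\nu\le\int\psi(Q_\rho^n\,g^*)\dif\gamma .
\end{equation}
Moreover, if $X_0\sim\nu$, then for all Borel sets $A,B$,
\begin{equation}\label{eq:sets}
\Pr[X_0\in A,\ X_n\in B]\le\Gamma_{\rho^n}\big(\nu(A),\nu(B)\big).
\end{equation}
\end{thm}

Both bounds are equalities when $f(x)=\frac\mu2x_1^2+\tilde f(x_2,\dots,x_d)$ and $g,1_A,1_B$ are nonincreasing functions of $x_1$. Thus the Gaussian example of \cite{CV19} is extremal for all $n$ and all $\psi$ at once. Sharp Gaussian inequalities now transfer to HMC.

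\begin{cor}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item The relaxation time is at most $1/(1-\rho)$.
\item $\KL(P^ng)\le\rho^{2n}\,\KL(g)$ for every density $g$.
\item $\norm{P^ng}_{L_q(\nu)}\le\norm g_{L_p(\nu)}$ for all $q>1$ and $p=1+\rho^{2n}(q-1)$.
\item If $X_0\sim\nu$ and $0<\nu(A)\le1/2$, then $\Pr[X_1\notin A\mid X_0\in A]\ge\sqrt\mu\,T/\pi$.
\item If $X_0=\arg\min f$, then for all $q>1$ the density $g_{n+1}$ of $X_{n+1}$ satisfies
\[
\mathrm R_q(g_{n+1})\le q\,\rho^{2n}\,d\,\log\frac{\sqrt\kappa}{\sin(\sqrt LT)} .
\]
\end{enumerate}
The constants in parts 1--4 are best possible.
\end{cor}

Only two properties of HMC enter Theorem~\ref{thm:main}: reversibility and contraction. The next theorem makes no Gaussian assumption.

\begin{thm}\label{thm:borell}
Let $X,Y$ be random elements of two Polish metric spaces. Suppose that the conditional law of $Y$ given $X$ is an $r_1$-contractive kernel, that the conditional law of $X$ given $Y$ is an $r_2$-contractive kernel, and that $\sqrt{r_1r_2}\le\rho<1$. Then for all Borel functions $g,h$ with values in $[0,1]$,
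\begin{equation}\label{eq:functional}
\Exp\,\Gamma_\rho\big(g(X),h(Y)\big)\le\Gamma_\rho\big(\Exp g(X),\Exp h(Y)\big).
\end{equation}
\end{thm}

For indicators, the left side is $\Pr[X\in A,Y\in B]$. Taking $X,Y$ to be correlated Gaussian vectors gives Borell's theorem, which our proof does not use. Contraction in a Wasserstein distance of finite order would not suffice. Indeed, a chain that stays put with probability $1/2$, and otherwise resamples from $\nu$, contracts all such distances. It has $\Pr[X_0\in A,X_1\in A]\ge\nu(A)/2$, whereas $\Gamma_\rho(\alpha,\alpha)=o(\alpha)$ as $\alpha\to0$.

To make the comparison exact we need the exact contraction rate. Here we also allow $\mu=0$. For $\sqrt\mu T<\pi/2$ let
\[
w(t)=\frac{\sin\big(\sqrt\mu\,(T-t)\big)}{\sqrt\mu\,\cos^3(\sqrt\mu\,t)},\qquad 0\le t\le T,
\]
read as $w(t)=T-t$ if $\mu=0$. We call such a $T$ \emph{admissible} if
\begin{equation}\label{eq:adm}
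\int_0^Tw\,(\xi')^2\dif t\ge(L-\mu)\int_0^Tw\,\xi^2\dif t\qquad\text{for all }\xi\in C^1[0,T]\text{ with }\xi(0)=0 .
\end{equation}

\begin{thm}\label{thm:threshold}
Let $0\le\mu<L$, let $T>0$ satisfy $\sqrt\mu T<\pi/2$, and put $\rho=\cos(\sqrt\mu T)$.
\begin{enumerate}
\item If $T$ is admissible, then $P$ is $\rho$-contractive for every $\mu$-strongly convex and $L$-smooth $f$.
\item Otherwise there are an $L$-smooth $f:\R^3\to\R$, strongly convex with a constant larger than $\mu$, and points $x,y$, such that every coupling $(X,Y)$ of $P(x,\cdot)$ and $P(y,\cdot)$ has $\Exp\norm{X-Y}>\rho\norm{x-y}$.
\item Every $T$ in the range \eqref{eq:range} is admissible, and every admissible $T$ is at most $j_0/\sqrt{L-\mu}$.
\end{enumerate}
\end{thm}

In particular, HMC has nonnegative Ricci curvature for all convex $L$-smooth potentials if and only if $T\le j_0/\sqrt L$. For $T\le\pi/(2\sqrt L)$, the factor $\cos(\sqrt\mu T)$ is essentially the classical Rauch--Berger comparison for Jacobi fields \cite{CE75}, which applies up to the first focal point. What is new is the range beyond that point and its exact end. Theorem~\ref{thm:main} holds, with the same proof, for every admissible $T$.

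For separable potentials we can dispense with contraction and treat all step-sizes.

\begin{thm}\label{thm:product}
Let $f(x)=\sum_if_i(x_i)$, where each $f_i$ is $\mu$-strongly convex and $L$-smooth. Then for every $T>0$, the bounds \eqref{eq:main} and \eqref{eq:sets} hold with
\[
\rho=\max_{\sqrt\mu\le\omega\le\sqrt L}|\cos(\omega T)| .
\]
This value is smallest at $T=\pi/(\sqrt\mu+\sqrt L)$, where $\rho=\cos\big(\pi/(1+\sqrt\kappa)\big)$.
\end{thm}

Equality is again attained by a Gaussian, namely $N(0,1/\omega^2)$ for the maximizing $\omega$. We do not know whether Theorem~\ref{thm:product} holds for non-separable $f$ at inadmissible step-sizes. The table compares the relaxation times, to leading order as $\kappa\to\infty$. No fixed step-size beats the last row in the worst case, even on Gaussians.

\begin{center}
{\renewcommand{\arraystretch}{1.3}%
\begin{tabular}{c|c|c|c|c}
\hline
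reference & potentials & step-size & relaxation time & attained\\
\hline
\cite{CV19} & all & $1/(2\sqrt L)$ & $32\kappa$ & no\\
Theorem~\ref{thm:main} & all & $1/(2\sqrt L)$ & $8\kappa$ & yes\\
Theorem~\ref{thm:main} & all & $j_0/\sqrt{L+9\mu}$ & $2\kappa/j_0^2\approx0.346\kappa$ & yes\\
Theorem~\ref{thm:product} & separable & $\pi/(\sqrt\mu+\sqrt L)$ & $2\kappa/\pi^2\approx0.203\kappa$ & yes\\
\hline
\end{tabular}}
\end{center}

\section{Contraction of ideal HMC}\label{sec:contraction}
This section proves parts 1 and 3 of Theorem~\ref{thm:threshold}. We divide the difference of two trajectories by its value for the slowest Gaussian, and compute exactly how the length of the quotient changes. Write
\[
\ell=L-\mu,\qquad c(t)=\cos(\sqrt\mu\,t),\qquad\rho=c(T).
\]
Integrating $c^{-2}$ shows that
\begin{equation}\label{eq:w}
w(t)=\frac{\rho}{c(t)^2}\int_t^T\frac{\mathrm d\tau}{c(\tau)^2}.
\end{equation}

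\begin{lemma}[Contraction identity]\label{lem:identity}
Let $\sqrt\mu T<\pi/2$ and let $z:[0,T]\to\R^d$ be a $C^2$ curve with $z'(0)=0$. Define $u=-z''-\mu z$ and $\xi=c'z-cz'$. Then $\xi(0)=0$, $\xi'=cu$, and
\begin{equation}\label{eq:identity}
\norm{z(0)}^2-\frac{\norm{z(T)}^2}{\rho^2}=\frac2\rho\int_0^Tw\left(c^2\ip uz-\norm\xi^2\right)\dif t .
\end{equation}
\end{lemma}

\begin{proof}
The first two assertions follow from $c'(0)=0$ and $c''=-\mu c$. Let $\zeta=z/c$ and $E=\frac12\norm\zeta^2$. Since $\zeta'=-\xi/c^2$, we have $c^2E'=-\ip\xi\zeta$, which vanishes at $t=0$. Differentiating again,
\[
(c^2E')'=-\ip uz+\frac{\norm\xi^2}{c^2}.
\]
Two integrations give
\[
E(0)-E(T)=\int_0^T\frac1{c(\tau)^2}\int_0^\tau\left(\ip uz-\frac{\norm\xi^2}{c^2}\right)\dif t\dif\tau .
\]
Exchanging the integrals and using \eqref{eq:w} yields \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
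Let $x(t),y(t)$ solve \eqref{eq:ode} with the same initial velocity, and apply Lemma~\ref{lem:identity} to $z=x-y$. Then $u=\grad f(x)-\grad f(y)-\mu z$. The function $f-\frac\mu2\norm\cdot^2$ is convex and $\ell$-smooth, so its gradient is co-coercive:
\begin{equation}\label{eq:coco}
\ip uz\ge\norm u^2/\ell .
\end{equation}
(Co-coercivity is also the key step in \cite{CV19}.) Hence $c^2\ip uz\ge\norm{\xi'}^2/\ell$. By \eqref{eq:adm}, applied to each coordinate of $\xi$, the right side of \eqref{eq:identity} is nonnegative. So $\norm{z(T)}\le\rho\norm{z(0)}$, and giving two copies of the chain the same velocity is the required coupling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}, part 3}
Note first that \eqref{eq:range} implies $\sqrt\mu T<\pi/2$, because $\mu<L$ and $j_0/\sqrt{10}<1$.

\smallskip\noindent\emph{Step-sizes $T\le\pi/(2\sqrt L)$ are admissible.}
On $[0,T)$ let $R(t)=\sqrt L\tan(\sqrt Lt)-\sqrt\mu\tan(\sqrt\mu t)$. Differentiation gives $R'\ge\ell$, hence $R\ge\ell t$, and also $(c^2R)'=c^2(\ell+R^2)$. Therefore
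\[
\frac{(\xi')^2-\ell\xi^2}{c^2}=\frac{(\xi'-\ell\xi/R)^2}{c^2}+\left(\frac{\ell\xi^2}{c^2R}\right)' .
\]
If $\xi(0)=0$, then $\xi^2/R\to0$ as $t\to0$. So the left side has a nonnegative integral over $[0,\tau]$ for every $\tau<T$. Multiplying that integral by $\rho/c(\tau)^2$ and integrating in $\tau$ gives \eqref{eq:adm}, by \eqref{eq:w}.

\smallskip\noindent\emph{Step-sizes $T\le j_0/\sqrt{L+9\mu}$ are admissible.}
The first Dirichlet eigenvalue of a planar disc of radius $T$ is $j_0^2/T^2$. For the radial function $y\mapsto\xi(T-\norm y)$ this says
\[
\int_0^T(T-t)(\xi')^2\dif t\ge\frac{j_0^2}{T^2}\int_0^T(T-t)\,\xi^2\dif t .
\]
Write $w(t)=(T-t)k(t)$ and $\theta=\sqrt\mu T<1$. The function $k$ is nondecreasing, from $\sin\theta/\theta$ to $\cos^{-3}\theta$. The ratio of these two values is at least $(1-\theta^2/6)(1-\theta^2/2)^3\ge1-\frac53\theta^2$. So \eqref{eq:adm} holds with $L-\mu$ replaced by
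\[
\frac{j_0^2}{T^2}\left(1-\frac53\mu T^2\right)\ge L+9\mu-\frac53j_0^2\mu\ge L-\mu,
\]
where we used $j_0^2<6$.

\smallskip\noindent\emph{Admissible step-sizes are at most $j_0/\sqrt\ell$.}
Take $\xi(t)=J_0(j_0(T-t)/T)$. Then $\xi(0)=0$, both $\xi$ and $\xi'$ are nonnegative, and Bessel's equation reads $((T-t)\xi')'=-(j_0/T)^2(T-t)\xi$. The function $k$ is nondecreasing whenever $\theta<\pi/2$, so integration by parts gives
\[
\int_0^Tw(\xi')^2\dif t=\frac{j_0^2}{T^2}\int_0^Tw\,\xi^2\dif t-\int_0^Tk'\,(T-t)\,\xi\xi'\dif t\le\frac{j_0^2}{T^2}\int_0^Tw\,\xi^2\dif t .
\]
Thus \eqref{eq:adm} forces $\ell\le j_0^2/T^2$. \qed

\section{Gaussian comparison for ideal HMC}\label{sec:comparison}
We now prove Theorem~\ref{thm:borell}, and deduce Theorem~\ref{thm:main} and Corollary~\ref{cor:rates}. The plan is to improve $g$ and $h$ in turn while keeping their means fixed. Contraction makes each improved function flatter than its predecessor, so the process converges to a pair of constants.

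Fix $0<\rho<1$ and let $\sigma=\sqrt{1-\rho^2}$. Conditioning on $Z_1$ gives
\[
\Gamma_\rho(\Phi(a),\Phi(b))=\int_{-\infty}^a\Phi\left(\frac{b-\rho s}\sigma\right)\gamma(\mathrm ds),
\]
and therefore
\begin{equation}\label{eq:partial}
\partial_1\Gamma_\rho\big(\Phi(a),\Phi(b)\big)=\Phi\left(\frac{b-\rho a}\sigma\right).
\end{equation}
The right side lies in $[0,1]$ and decreases in $a$. Since $\Gamma_\rho$ is symmetric, it is $1$-Lipschitz and concave in each argument separately.

\begin{lemma}[Best response]\label{lem:response}
Suppose that the conditional law $K$ of $Y$ given $X$ is $r_1$-contractive. Let $b$ be a real Lipschitz function and let $0<\alpha<1$. Among Borel functions $g$ with values in $[0,1]$ and $\Exp g(X)=\alpha$, the quantity $\Exp\,\Gamma_\rho\big(g(X),\Phi(b(Y))\big)$ has a maximizer $g=\Phi\circ a$ with
\[
\Lip(a)\le\frac{r_1}\rho\Lip(b).
\]
\end{lemma}

\begin{proof}
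Define
\[
G(x,s)=\int\Phi\left(\frac{b(y)-\rho s}\sigma\right)K(x,\mathrm dy).
\]
For each $x$, the map $G(x,\cdot)$ is a continuous decreasing bijection from $\R$ to $(0,1)$. For $0<\lambda<1$, let $a_\lambda(x)$ be the solution of $G(x,a_\lambda(x))=\lambda$.

Given $x,x'$, put $\eta=r_1\Lip(b)\dist(x,x')$. We can couple $K(x,\cdot)$ and $K(x',\cdot)$ so that the two values of $b$ differ by at most $\eta$ almost surely. Thus $G(x',s+\eta/\rho)\le G(x,s)$ for all $s$. Taking $s=a_\lambda(x)$ gives $a_\lambda(x')\le a_\lambda(x)+\eta/\rho$. By symmetry, $a_\lambda$ satisfies the stated Lipschitz bound.

As $\lambda$ runs from $0$ to $1$, each $a_\lambda(x)$ moves continuously from $+\infty$ to $-\infty$. By bounded convergence, some $\lambda$ gives $\Exp\,\Phi(a_\lambda(X))=\alpha$. Let $a$ be this function. For any competitor $g$, concavity and \eqref{eq:partial} show that
\begin{align*}
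&\Exp\,\Gamma_\rho\big(g(X),\Phi(b(Y))\big)-\Exp\,\Gamma_\rho\big(\Phi(a(X)),\Phi(b(Y))\big)\\
&\qquad\le\Exp\big[\big(g(X)-\Phi(a(X))\big)\,G(X,a(X))\big]=\lambda(\alpha-\alpha)=0. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:borell}]
Both sides of \eqref{eq:functional} are continuous in $\rho$, so we may assume $r_1r_2<\rho^2$. They are also continuous in $g$ and $h$ with respect to the $L_1$ norms of the two marginals. Every Borel function with values in $[0,1]$ is an $L_1$ limit of Lipschitz functions, each with values in a compact subinterval of $(0,1)$. So we may assume $g=\Phi\circ a_0$ and $h=\Phi\circ b_0$ with $a_0,b_0$ Lipschitz. Let $\alpha=\Exp g(X)$ and $\beta=\Exp h(Y)$.

Let $a_{k+1}$ be the best response to $b_k$ at mean $\alpha$, as given by Lemma~\ref{lem:response}. Let $b_{k+1}$ be the best response to $a_{k+1}$ at mean $\beta$, given by the same lemma with $X$ and $Y$ exchanged. The values
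\[
V_k=\Exp\,\Gamma_\rho\big(\Phi(a_k(X)),\Phi(b_k(Y))\big)
\]
are nondecreasing, while
\[
\Lip(b_k)\le\left(\frac{r_1r_2}{\rho^2}\right)^k\Lip(b_0)\to0,\qquad\Lip(a_{k+1})\le\frac{r_1}\rho\Lip(b_k)\to0 .
\]
Since $\Phi(a_k(X))$ has mean $\alpha$, for every $x$ we have
\[
|\Phi(a_k(x))-\alpha|\le\Exp\min\{1,\Lip(a_k)\dist(x,X)\}\to0.
\]
Likewise $\Phi\circ b_k\to\beta$ pointwise. Hence $V_0\le\lim_kV_k=\Gamma_\rho(\alpha,\beta)$.
\end{proof}

Passing from sets to divergences is a standard rearrangement argument.

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $P$ be reversible with respect to an atomless probability measure $\nu$, and let $0\le\rho\le1$. If \eqref{eq:sets} holds for $n=1$, then \eqref{eq:main} and \eqref{eq:sets} hold for all $n$.
\end{lemma}

\begin{proof}
Write $Q=Q_\rho$. We show by induction that, for integrable $g\ge0$ and bounded $h\ge0$,
\begin{equation}\label{eq:rearr}
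\ip h{P^ng}_\nu\le\ip{h^*}{Q^ng^*}_\gamma .
\end{equation}
The superlevel sets of $g^*$ and $h^*$ are left half-lines with the same measures as those of $g$ and $h$. So the case $n=1$ follows by integrating the hypothesis over both levels.

Let $I$ be a left half-line. As $\nu$ is atomless, there is a set $B$ with $\nu(B)=\gamma(I)$ and $\int_BPg\dif\nu=\int_I(Pg)^*\dif\gamma$. The case $n=1$ then gives $\int_I(Pg)^*\dif\gamma\le\int_IQg^*\dif\gamma$. Integrating over levels, $\ip k{(Pg)^*}_\gamma\le\ip k{Qg^*}_\gamma$ for every nonincreasing $k\ge0$. The function $k=Q^nh^*$ is of this kind because $\rho\ge0$. By the induction hypothesis and self-adjointness of $Q$,
\[
\ip h{P^{n+1}g}_\nu\le\ip{Q^nh^*}{(Pg)^*}_\gamma\le\ip{Q^nh^*}{Qg^*}_\gamma=\ip{h^*}{Q^{n+1}g^*}_\gamma .
\]
This proves \eqref{eq:rearr}, and \eqref{eq:sets} is the case of indicators.

Now let $g$ be a density, let $s\ge0$, and let $h$ be the indicator of $\{P^ng>s\}$. Then
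\[
\int(P^ng-s)_+\dif\nu=\ip h{P^ng-s}_\nu\le\ip{h^*}{Q^ng^*-s}_\gamma\le\int(Q^ng^*-s)_+\dif\gamma .
\]
So \eqref{eq:main} holds for $\psi(t)=(t-s)_+$, and it is an equality for affine $\psi$. Hence it holds for every convex $\psi$ with finitely many linear pieces. A continuous convex function is an increasing limit of these, and monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By parts 1 and 3 of Theorem~\ref{thm:threshold}, $P$ is $\rho$-contractive, with $0<\rho<1$. If $X_0\sim\nu$, reversibility shows that both conditional laws of the pair $(X_0,X_1)$ equal $P$. Theorem~\ref{thm:borell}, applied to indicators, gives \eqref{eq:sets} for $n=1$. Lemma~\ref{lem:rearr} gives the rest.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}
We use three classical facts about $Q_r$ for $0<r<1$, each with optimal constant (see \cite{N73} and \cite[Chapters 4--5]{BGL14}). Its norm on mean-zero functions in $L_2(\gamma)$ is $r$. It contracts $\KL$ by the factor $r^2$. It has norm one from $L_p(\gamma)$ to $L_q(\gamma)$ when $p=1+r^2(q-1)$.

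For part 1, apply \eqref{eq:main} with $\psi(t)=(t-1)^2$ to $g=1+\eps h$, where $h$ is bounded with mean zero; such $h$ are dense among mean-zero functions. Parts 2 and 3 are \eqref{eq:main} with $\psi(t)=t\log t$ and $\psi(t)=t^q$. Part 3 extends from densities to all $g$ by homogeneity and $|P^ng|\le P^n|g|$.

For part 4, \eqref{eq:sets} gives $\Pr[X_0\in A,X_1\notin A]\ge F(\nu(A))$, where $F(\alpha)=\alpha-\Gamma_\rho(\alpha,\alpha)$. By \eqref{eq:partial}, $F'(\Phi(a))=1-2\Phi((1-\rho)a/\sigma)$, so $F$ is concave. We have $F(0)=0$, and rotation invariance of the planar Gaussian gives $F(1/2)=\arccos(\rho)/(2\pi)$. Hence $F(\alpha)\ge\alpha\sqrt\mu T/\pi$ for $\alpha\le1/2$. Parts 1--4 are optimal for the target $N(0,1/\mu)$, taking $A=(-\infty,0)$ in part 4.

For part 5, let $x^*$ minimize $f$ and normalize $f(x^*)=0$. Let $\Psi(v)$ be the position at time $T$ of the trajectory from $x^*$ with velocity $v$. Put $s(t)=\sin(\sqrt Lt)/\sqrt L$, which is positive on $(0,T]$. We first recall the Rauch comparison
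\begin{equation}\label{eq:rauch}
\norm{\Psi(v)-\Psi(\tilde v)}\ge s(T)\norm{v-\tilde v}.
\end{equation}
For $v\ne\tilde v$, let $z$ be the difference of the two trajectories and $m=\norm z$. While $m>0$ we have $m''\ge\ip z{z''}/m\ge-Lm$. So $m's-ms'$ is nondecreasing, and it tends to $0$ as $t\to0$. Thus $m/s$ is nondecreasing from the initial value $\norm{v-\tilde v}$. In particular $m$ cannot return to zero, and \eqref{eq:rauch} follows.

By \eqref{eq:rauch}, taking preimages under $\Psi$ multiplies volumes by at most $s(T)^{-d}$. Conservation of energy gives $f(\Psi(v))\le\norm v^2/2$, and strong convexity gives $\int e^{-f}\le(2\pi/\mu)^{d/2}$. Therefore
\[
P(x^*,A)\le(2\pi)^{-d/2}\int_{\Psi^{-1}(A)}e^{-f(\Psi(v))}\dif v\le M\nu(A),\qquad M=\left(\frac{\sqrt\kappa}{\sin(\sqrt LT)}\right)^d .
\]
So $X_1$ has a density $g_1\le M$, and $\int g_1^p\dif\nu\le M^{p-1}$. With $p$ as in part 3,
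\[
\mathrm R_q(g_{n+1})=\frac q{q-1}\log\norm{P^ng_1}_{L_q(\nu)}\le\frac q{q-1}\cdot\frac{p-1}p\log M\le q\rho^{2n}\log M .
\]
This proves part 5. \qed

\section{Lower bound for contraction}\label{sec:lower}
This section proves part 2 of Theorem~\ref{thm:threshold}. The only inequality used before \eqref{eq:adm} in the proof of part 1 was \eqref{eq:coco}. It is an equality when the Hessian has eigenvalues $\mu$ and $L$, whatever its eigenvectors are. We rotate the eigenvectors so as to produce a function that violates \eqref{eq:adm}. The notation $\ell,c,\rho$ is that of Section~\ref{sec:contraction}.

\begin{lemma}[Rotating Hessian]\label{lem:rotate}
Suppose that $\sqrt\mu T<\pi/2$ and $T$ is not admissible. Then there is a continuous path of symmetric $2\times2$ matrices $\mu I\preceq H(t)\preceq LI$ for which the solution of
\[
z''=-H(t)z,\qquad z(0)=(1,0),\qquad z'(0)=0
\]
satisfies $\norm{z(T)}>\rho$.
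\end{lemma}

\begin{proof}
Let $\xi_0$ violate \eqref{eq:adm}. Let $\eta$ solve $\eta''+\mu\eta=-\xi_0'/c$ with $\eta(0)=\eta'(0)=0$, and define $\theta(t)$ by $\ell(c\theta+\eta)=\xi_0'/c$. Put
\[
e(t)=\big(\sin(\eps\theta(t)),\cos(\eps\theta(t))\big),\qquad H=\mu I+\ell\,ee^\top .
\]
In Lemma~\ref{lem:identity} we then have $u=\ell\ip ez e$, so that $c^2\ip uz=\norm{\xi'}^2/\ell$ exactly.

At $\eps=0$ the solution is $z=(c,0)$. Its derivative $(\eta_1,\eta_2)$ with respect to $\eps$ has zero initial data and solves
\[
\eta_1''+\mu\eta_1=0,\qquad\eta_2''+\mu\eta_2=-\ell(c\theta+\eta_2).
\]
By uniqueness it equals $(0,\eta)$. Thus $u=\eps(0,\xi_0'/c)+O(\eps^2)$ uniformly on $[0,T]$. It follows that $\xi'=\eps(0,\xi_0')+O(\eps^2)$ and $\xi=\eps(0,\xi_0)+O(\eps^2)$. Now \eqref{eq:identity} reads
\[
1-\frac{\norm{z(T)}^2}{\rho^2}=\frac{2\eps^2}{\rho\ell}\int_0^Tw\big((\xi_0')^2-\ell\xi_0^2\big)\dif t+O(\eps^3),
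\]
which is negative for small $\eps>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
We realize $H(t)$ as a Hessian, using a third coordinate as a clock. The inequality $\norm{z(T)}>\rho$ survives small uniform perturbations of $H$. So we may assume that $H$ is smooth, is constant near $0$ and near $T$, and has its eigenvalues in $[\mu+2\delta,L-2\delta]$ for some $\delta>0$. After decreasing $\delta$, we can choose $m$ in this interval with $\sqrt mT<\pi$.

The function $\cos(\sqrt mt)$ is strictly decreasing on $[0,T]$, with nonzero derivative for $t>0$. Hence $G(\cos(\sqrt mt))=H(t)-mI$, extended by constants on both sides, defines a smooth matrix function $G$ on $\R$ with bounded derivatives.

Fix a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $y\in\R^2$ and large $N$, let $\chi(y)=\chi_0(N^{-1}\log\norm y)$, with $\chi(0)=1$. Then $\chi$ equals $1$ near the origin, vanishes for $\norm y\ge e^{-N}$, and satisfies
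\[
\norm y\norm{\grad\chi(y)}+\norm y^2\norm{\grad^2\chi(y)}=O(1/N).
\]
Define, for $(y,s)\in\R^2\times\R$,
\[
f(y,s)=\frac m2\left(\norm y^2+s^2\right)+\frac12\chi(y)\,y^\top G(s)y .
\]
Second derivatives of the last term that involve $s$ are $O(e^{-N})$, and those that involve a derivative of $\chi$ are $O(1/N)$. Therefore, uniformly on $\R^3$,
\[
\grad^2f(y,s)=\begin{pmatrix}mI+\chi(y)G(s)&0\\0&m\end{pmatrix}+O(1/N).
\]
The upper block is a convex combination of $mI$ and a value of $H$. So for large $N$, the function $f$ is $(\mu+\delta)$-strongly convex and $L$-smooth.

Let $F(x)$ be the position at time $T$ of the trajectory that starts at rest at $x$. The curve $(0,0,\cos(\sqrt mt))$ is such a trajectory, and the Hessian along it is $\operatorname{diag}(H(t),m)$. Hence the derivative of $F$ at $(0,0,1)$ has norm larger than $\rho$. It follows that there are points $x,\tilde x$ with $\norm{F(x)-F(\tilde x)}>\rho\norm{x-\tilde x}$.

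It remains to account for the random velocity. The potential $f_R=R^2f(\cdot/R)$ has the same Hessian bounds as $f$. Its trajectory from $(Rx,v)$ is $R$ times the trajectory of $f$ from $(x,v/R)$. Since the flow is Lipschitz, this trajectory ends at $RF(x)+O(\norm v)$, uniformly in $R$. For HMC with potential $f_R$, the means of $P(Rx,\cdot)$ and $P(R\tilde x,\cdot)$ are therefore at distance at least
\[
R\norm{F(x)-F(\tilde x)}-O(1)>\rho\norm{Rx-R\tilde x}
\]
for large $R$. Under any coupling, the expected distance is at least the distance between the means.
\end{proof}

\section{Convergence rate for separable targets}\label{sec:product}
This section proves Theorem~\ref{thm:product}. We adapt the semigroup argument of Mossel and Neeman \cite{MN15}, integrating by parts at both ends of the trajectory. Contraction asks for a bound on one diagonal entry of the Jacobian of the flow, whereas this argument needs only a bound on its trace. That bound is a classical fact about Hill's equation (see \cite{MW66}), and we include a proof.

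\begin{lemma}[Trace bound]\label{lem:hill}
Let $k:[0,T]\to[\mu,L]$ be continuous, and let $U$ be the matrix that maps $(z(0),z'(0))$ to $(z(T),z'(T))$ for solutions of $z''=-kz$. If the number $\rho$ of Theorem~\ref{thm:product} is less than $1$, then $|U_{11}+U_{22}|\le2\rho$.
\end{lemma}

\begin{proof}
Extend $k$ periodically. By Sturm's comparison theorem, consecutive zeros of a nonzero real solution are between $\pi/\sqrt L$ and $\pi/\sqrt\mu$ apart. So if the zeros have asymptotic density $\omega/\pi$, then $\sqrt\mu\le\omega\le\sqrt L$.

We have $\det U=1$. If $U$ had a real eigenvalue, some real solution would have a $T$-periodic set of zeros. Then $\omega T$ would be a multiple of $\pi$, contradicting $\rho<1$. So the eigenvalues are non-real numbers $e^{\pm i\theta}$, and there is a complex solution with $z(t+T)=e^{i\theta}z(t)$.

The real and imaginary parts of $z$ are linearly independent, so their Wronskian is a nonzero constant. Hence $z$ never vanishes and its argument is strictly monotone. After conjugating if necessary, the argument increases over each period by a fixed amount $\omega T\equiv\theta\pmod{2\pi}$. The zeros of $\operatorname{Re}z$ then have density $\omega/\pi$, and $U_{11}+U_{22}=2\cos(\omega T)$.
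\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
If $\rho=1$, then \eqref{eq:sets} is trivial and Lemma~\ref{lem:rearr} applies. Otherwise $0<\rho<1$, and by the same lemma it is enough to prove \eqref{eq:functional} for $(X,Y)=(X_0,X_1)$ with $X_0\sim\nu$.

First let $d=1$, and suppose that $f$ is infinitely differentiable with bounded derivatives of all orders at least two. Let $V$ and $W$ be the initial and final velocities, so that $(X,V)$ and $(Y,W)$ both have law $\nu\otimes\gamma$. The Jacobian of $(X,V)\mapsto(Y,W)$ is the matrix $U$ of Lemma~\ref{lem:hill}, with $k(t)=f''(x(t))$. It is uniformly bounded and has determinant one. Thus
\[
\frac{\partial Y}{\partial X}=U_{11}\quad\text{at fixed }V,\qquad\frac{\partial X}{\partial Y}=U_{22}\quad\text{at fixed }W .
\]

Let $g,h$ be smooth functions with compactly supported derivatives and values in $[\eps,1-\eps]$. Let $g_\tau,h_\tau$ be their images under the Langevin semigroup, whose generator is $\mathcal Lg=g''-f'g'$. These functions take values in $[\eps,1-\eps]$, have bounded spatial derivatives on bounded intervals of $\tau$, and converge pointwise to their means as $\tau\to\infty$. Define $E(\tau)=\Exp\,\Gamma_\rho(g_\tau(X),h_\tau(Y))$. Then
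\[
E'(\tau)=\Exp\big[\partial_1\Gamma_\rho\cdot\mathcal Lg_\tau(X)\big]+\Exp\big[\partial_2\Gamma_\rho\cdot\mathcal Lh_\tau(Y)\big].
\]
Integrate the first term by parts in $X$ at fixed $V$, and the second in $Y$ at fixed $W$. This gives
\[
E'(\tau)=-\Exp\Big[\partial_{11}\Gamma_\rho\,g_\tau'(X)^2+(U_{11}+U_{22})\,\partial_{12}\Gamma_\rho\,g_\tau'(X)h_\tau'(Y)+\partial_{22}\Gamma_\rho\,h_\tau'(Y)^2\Big].
\]
Let $\phi_\rho$ be the joint density of $(Z_1,Z_2)$. Differentiating \eqref{eq:partial} shows that at the point $(\Phi(a),\Phi(b))$,
\[
\partial_{11}\Gamma_\rho=-\frac{\rho\,\phi_\rho(a,b)}{\Phi'(a)^2},\qquad
\partial_{12}\Gamma_\rho=\frac{\phi_\rho(a,b)}{\Phi'(a)\Phi'(b)},\qquad
\partial_{22}\Gamma_\rho=-\frac{\rho\,\phi_\rho(a,b)}{\Phi'(b)^2}.
\]
Writing $g_\tau=\Phi\circ a$ and $h_\tau=\Phi\circ b$, we obtain
\[
E'(\tau)=\Exp\Big[\phi_\rho\big(a(X),b(Y)\big)\Big(\rho\,a'(X)^2-(U_{11}+U_{22})\,a'(X)b'(Y)+\rho\,b'(Y)^2\Big)\Big].
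\]
This is nonnegative by Lemma~\ref{lem:hill}. So $E(0)\le\lim_{\tau\to\infty}E(\tau)$, which is \eqref{eq:functional}.

For a general one-dimensional $f$, convolve with an even smooth mollifier. This preserves $\mu$ and $L$ and produces a potential of the kind just treated. As the width tends to zero, the potentials and their first derivatives converge uniformly. So the flows converge pointwise and the targets converge in total variation, and \eqref{eq:functional} passes to the limit for the smooth $g,h$ above. Approximation in $L_1$ extends it to all Borel $g,h$ with values in $[0,1]$.

For $d>1$, the coordinate pairs of $(X,Y)$ are independent, and we tensorize as in \cite{DMN12}. Condition on the first pair and apply the induction hypothesis to the remaining coordinates. This replaces $g$ and $h$ by their averages over those coordinates, without decreasing the left side of \eqref{eq:functional}. The one-dimensional case then completes the induction.

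Finally, let $T_0=\pi/(\sqrt\mu+\sqrt L)$. At $T=T_0$ the interval $[\sqrt\mu T,\sqrt LT]$ is centered at $\pi/2$, so $\rho=\cos(\sqrt\mu T_0)$. For $T<T_0$ we have $\rho\ge\cos(\sqrt\mu T)>\cos(\sqrt\mu T_0)$. For $T>T_0$ the interval is longer than every component of $\{t:|\cos t|\le\cos(\sqrt\mu T_0)\}$, so again $\rho>\cos(\sqrt\mu T_0)$.
\end{proof}

\end{document}
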